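# A Parity Proof of Even-Odd Separation for Shapley Value Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression estimators of the Shapley value usually evaluate each sampled coalition together with its complement. Fumagalli et al. (2026a) explained this practice with a separation theorem: on such a sample, the constrained least squares problem splits into an odd problem and an even problem. We give a simpler proof of the full theorem. We encode the sample and its weights as a single even set function. The only term that couples the two problems is then odd, and an odd function sums to zero. The proof allows arbitrary real weights and non-unique solutions. We also shorten the proofs of the two companion results. The equivalence of order-$k$ and order-$(k+1)$ fits, for odd $k$, needs no change of basis, and the consistency of Fourier regression follows from one derivative, without the theorem of Charnes et al.

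## 1 Introduction

Shapley values are widely used to divide a model's output among its features or training points (Shapley, 1953; Lundberg & Lee, 2017). Given players $[d]=\{1,\dots,d\}$ and a value function $f:2^{[d]}\to\mathbb R$, player $i$ receives

$$
\phi_i(f)=\sum_{S\subseteq[d]\setminus\{i\}}p_{|S|}\,[f(S\cup\{i\})-f(S)],
\qquad p_\ell=\frac{\ell!\,(d-\ell-1)!}{d!}. \tag{1}
$$

This formula reads all $2^d$ values of $f$, so in practice it is estimated from a sample of coalitions.

### 1.1 Surrogate Estimators

A surrogate estimator fits a tractable function $\hat f$ to the sample and reports $\phi_i(\hat f)$. The surrogate is linear in KernelSHAP (Lundberg & Lee, 2017) and LeverageSHAP (Musco & Witter, 2025), a polynomial in PolySHAP (Fumagalli et al., 2026b), and a sparse Fourier expansion in OddSHAP (Fumagalli et al., 2026a).

All four are commonly run with *paired sampling*, which draws $S$ together with $S^c=[d]\setminus S$ (Covert & Lee, 2021). Mayer & Wüthrich (2025) showed that paired KernelSHAP with a full-rank design is exact on games of order two. Fumagalli et al. (2026b) showed that paired fits of orders one and two give the same estimate on every game. They conjectured the same for orders $k$ and $k+1$ whenever $k$ is odd. Fumagalli et al. (2026a) derived this conjecture from their main theorem, *even-odd separation*, which is our subject.

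### 1.2 Our Work

Call a set function $h$ *odd* if $h(S^c)=-h(S)$ for all $S$, and *even* if $h(S^c)=h(S)$ for all $S$. The unique way to write $h$ as an odd function plus an even function uses the components

$$
h_{\rm odd}(S)=\tfrac12\big(h(S)-h(S^c)\big),\qquad h_{\rm even}(S)=\tfrac12\big(h(S)+h(S^c)\big).
$$

Our proof rests on one fact:

$$
\sum_{S\subseteq[d]}h(S)=0\quad\text{for every odd }h. \tag{2}
$$

Indeed, replacing $S$ by $S^c$ both reorders the sum and negates it.

The only earlier proof of the general separation theorem that we know is the original one (Fumagalli et al., 2026a, Appendix B). It groups the sample into pairs and substitutes the components of the target and the surrogate into the two squares of each pair. It then applies parity, expands and refactors, and applies parity again to undo the grouping. We replace this calculation by reading off the parity of a product. Table 1 compares the arguments.

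**Table 1.** What each proof uses. Statement numbers agree with Fumagalli et al. (2026a).

| Result | Original proof | Proof given here |
|---|---|---|
| Separation (Theorem 3.2) | Pairwise expansion of two four-term squares | Parity of one product |
| Frontier invariance (Corollary 3.3), given separation | Conversions between two bases, in both directions | Sign of one leading term |
| Fourier regression (Theorem 3.5) | Basis equivalence, nested projections, and two applications of Charnes et al. (1988) | One derivative, after collecting the terms of (1) |

We make two contributions.

1. **A Parity Proof of Separation:** We prove the theorem at full strength in one paragraph, including the boundary constraints. We also show that the symmetry used in the proof is necessary.
2. **Direct Proofs of the Companion Results:** We prove frontier invariance in the basis in which it is stated. We prove consistency for every surrogate space that contains the linear functions. No result of the papers above is assumed.

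## 2 Prior Work on Regression and Symmetry

We first fix notation. Let $\mathcal V$ be a vector space of set functions and $\mu:2^{[d]}\to\mathbb R$ a weight function. The estimators above minimize $L_\mu(f-g)$ over $g\in\mathcal F(f)$, where

$$
L_\mu(h)=\sum_{S\subseteq[d]}\mu(S)\,h(S)^2,\qquad
\mathcal F(f)=\{g\in\mathcal V:\ g(\emptyset)=f(\emptyset),\ g([d])=f([d])\}.
$$

The space $\mathcal V$ is typically spanned by the unanimity functions $u_T(S)=\mathbf 1[T\subseteq S]$ or the Fourier functions $\chi_T(S)=(-1)^{|S\cap T|}$, with $T$ in a chosen collection $\mathcal T$. We write $\mathcal T_{\le k}$ for the collection of sets of size at most $k$. A *linear* function is a combination of the constant $1$ and the indicators $\mathbf 1[j\in S]$.

Regression is tied to the Shapley value by the kernel

$$
\kappa(S)=\frac{1}{|S|\,(d-|S|)\binom d{|S|}}\quad\text{for }0<|S|<d,\qquad \kappa(\emptyset)=\kappa([d])=0.
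$$

**Theorem 2.1** (Linear and Polynomial Regression; Charnes et al., 1988; Fumagalli et al., 2026b). *Let $\mathcal V=\operatorname{span}\{u_T:T\in\mathcal T\}$ with $\mathcal T\supseteq\mathcal T_{\le1}$. The minimizer of $L_\kappa(f-g)$ over $\mathcal F(f)$ has the same Shapley values as $f$.*

Charnes et al. treat $\mathcal T=\mathcal T_{\le 1}$. We will recover Theorem 2.1 as a special case of Theorem 3.5. For that we use a known rearrangement of (1), which we also prove.

**Lemma 2.2** (Shapley Values as Weighted Sums; Fumagalli et al., 2023, Theorem 4.4). *Let $a_i(S)=d\cdot\mathbf 1[i\in S]-|S|$. Every set function $h$ satisfies*

$$
\phi_i(h)=\frac{h([d])-h(\emptyset)}{d}+\sum_{S\subseteq[d]}\kappa(S)\,a_i(S)\,h(S). \tag{3}
$$

The ideas behind our proofs have precedents. Fact (2) is the finite version of the rule that an odd function integrates to zero over a symmetric interval. In experimental design, a paired sample is called a *foldover*, and its use to separate odd-order from even-order effects is classical (Box & Wilson, 1951; Box & Hunter, 1961).

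For Shapley values, Mayer & Wüthrich (2025) write the paired normal equations of a linear fit in terms of $f(S)-f(S^c)$. Rundel et al. (2026) prove a Gaussian process analogue of separation, using independence of the odd and even components. Uribarri & Matakos (2026, Proposition 5) use orthogonality of the least squares residual to identify certain explicit rules with regressions, and our proof of Theorem 3.5 applies the same device to (3). They also use the cancellation of top-order terms under complementation, as we do for Corollary 3.3.

## 3 Our Parity Argument

We begin with the reason that separation matters for attribution. The following is Observation 3.1 of Fumagalli et al. (2026a), and is equivalent to the classical self-duality of the Shapley value.

**Observation 3.1** (Only the Odd Component Matters). *For every $f$ and $i\in[d]$, we have $\phi_i(f)=\phi_i(f_{\rm odd})$.*

This is a first instance of (2), since $\kappa$ is even and $a_i$ is odd. All proofs appear in Appendix A.

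### 3.1 Paired Sampling

The space $\mathcal V$ is *even-odd decomposable* if it contains both components of each of its members. Let $\mathcal F_{\rm odd}(h)$ and $\mathcal F_{\rm even}(h)$ denote the sets of odd and of even members of $\mathcal F(h)$.

The original theorem concerns a sample $\mathcal S$ closed under complements and weights satisfying $w_\ell=w_{d-\ell}$. Set $\mu(S)=w_{|S|}$ for $S\in\mathcal S$ and $\mu(S)=0$ otherwise. Then $\mu$ is even, and

$$
L_\mu(f-g)=\sum_{S\in\mathcal S}w_{|S|}\big(f(S)-g(S)\big)^2 .
$$

For this $\mu$, the next statement is exactly Theorem 3.2 of Fumagalli et al. (2026a).

**Theorem 3.2** (Even-Odd Separation). *If $\mathcal V$ is even-odd decomposable and $\mu$ is even, then for every $f$,*

$$
\operatorname*{argmin}_{g\in\mathcal F(f)}L_\mu(f-g)
=\operatorname*{argmin}_{g\in\mathcal F_{\rm odd}(f_{\rm odd})}L_\mu(f_{\rm odd}-g)
+\operatorname*{argmin}_{g\in\mathcal F_{\rm even}(f_{\rm even})}L_\mu(f_{\rm even}-g). \tag{4}
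$$

*Each argmin is a set, possibly empty, and $+$ is the Minkowski sum.*

For the residual $r=f-g$, the two problems interact only through the product $\mu\,r_{\rm odd}\,r_{\rm even}$, which has exactly one odd factor. No assumption on rank or on the sign of $\mu$ is needed. Repeated pairs and pair-dependent importance weights are also covered.

The conjecture of Fumagalli et al. (2026b) follows. We state it in a form that allows non-unique fits.

**Corollary 3.3** (Frontier Invariance). *Let $\mu\ge0$ be even. Let $M_k$ be the set of minimizers of $L_\mu(f-g)$ over $\mathcal F(f)$ when $\mathcal V=\operatorname{span}\{u_T:|T|\le k\}$. If $k$ is odd, then*

$$
\{\phi(g):g\in M_k\}=\{\phi(g):g\in M_{k+1}\},\qquad\text{where }\phi=(\phi_1,\dots,\phi_d).
$$

In particular, if the order-$k$ fit is unique, then every order-$(k+1)$ fit returns its Shapley values, even when the larger regression is rank deficient.

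The hypothesis on $\mu$ cannot be weakened, except at $\emptyset$ and $[d]$, where the constraints make the weights irrelevant.

**Proposition 3.4** (Pairing Is Necessary). *Let $\mu\ge0$. If (4) holds for every $f$ and every even-odd decomposable $\mathcal V$, then $\mu(S)=\mu(S^c)$ whenever $0<|S|<d$.*

### 3.2 Fourier Basis

OddSHAP regresses on Fourier functions because $\chi_T$ has the parity of $|T|$. Its consistency is Theorem 3.5 of Fumagalli et al. (2026a). The basis turns out to play no role in that result.

**Theorem 3.5** (Regression in Any Basis). *Let $\mathcal V$ contain the linear functions, and let $\hat f$ minimize $L_\kappa(f-g)$ over $\mathcal F(f)$. Then $\phi_i(\hat f)=\phi_i(f)$ for all $i\in[d]$.*

Since $\chi_\emptyset=1$ and $\chi_{\{j\}}(S)=1-2\cdot\mathbf 1[j\in S]$, the theorem covers the Fourier span of every $\mathcal T\supseteq\mathcal T_{\le1}$, which is the original statement. It also covers Theorem 2.1. The proof reads (3) as a derivative: the error in the $i$-th Shapley value is proportional to the slope of the loss in the feasible direction $a_i$.

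## 4 Discussion

Once the sample is written as an even weight function, the two parts of the explanation for paired sampling have the same proof. The Shapley value ignores $f_{\rm even}$ because $\kappa\,a_i\,f_{\rm even}$ is odd. The regression separates because $\mu\,r_{\rm odd}\,r_{\rm even}$ is odd.

**Limitations and Future Directions.** The original proof of separation is already elementary, and its authors identify orthogonality as the mechanism. Our proof uses the same orthogonality and removes the calculation that established it. The savings are larger for the companion results, where the basis conversions and the appeal to Charnes et al. disappear. None of these identities shows that pairing lowers the error at a fixed budget. Li et al. (2026) give a criterion for this in their estimation framework, and it would be useful to have one for regression on adaptively selected interactions.

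## Impact Statement

This work simplifies proofs about existing estimators and does not change their outputs.

## A Delayed Proofs

The proofs follow the order of the statements. The proof of Theorem 3.2 uses only (2) and can be read on its own.

**Lemma 2.2** (Shapley Values as Weighted Sums).

*Proof.* Let $|S|=\ell$. By (1), the coefficient of $h(S)$ in $\phi_i(h)$ is $p_{\ell-1}$ if $i\in S$ and $-p_\ell$ otherwise. This equals $1/d$ at $S=[d]$ and $-1/d$ at $S=\emptyset$. For any other $S$ we have $\kappa(S)=(\ell-1)!\,(d-\ell-1)!/d!$, so

$$
p_{\ell-1}=(d-\ell)\,\kappa(S),\qquad -p_\ell=-\ell\,\kappa(S).
$$

In both cases the coefficient is $a_i(S)\,\kappa(S)$. ∎

**Observation 3.1** (Only the Odd Component Matters).

*Proof.* Apply (3) to $f_{\rm even}$. The first term is zero. Since $\kappa$ is even and $a_i(S)+a_i(S^c)=d-d=0$, the summand is odd, and the sum is zero by (2). Linearity of $\phi_i$ gives the claim. ∎

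**Theorem 3.2** (Even-Odd Separation).

*Proof.* Let $g\in\mathcal V$ and $r=f-g$. The cross term $2\mu\,r_{\rm odd}\,r_{\rm even}$ of $\mu\,(r_{\rm odd}+r_{\rm even})^2$ is odd, so it sums to zero by (2), leaving

$$
L_\mu(f-g)=L_\mu(f_{\rm odd}-g_{\rm odd})+L_\mu(f_{\rm even}-g_{\rm even}).
$$

Also, $r$ vanishes on the complementary pair $\{\emptyset,[d]\}$ if and only if both of its components do. Since $\mathcal V$ is decomposable, $g\mapsto(g_{\rm odd},g_{\rm even})$ is therefore a bijection from $\mathcal F(f)$ onto $\mathcal F_{\rm odd}(f_{\rm odd})\times\mathcal F_{\rm even}(f_{\rm even})$, with addition as its inverse. The two terms on the right thus vary independently, so their sum is minimal exactly when each is. ∎

**Corollary 3.3** (Frontier Invariance).

*Proof.* Write $\mathcal V_k=\operatorname{span}\{u_T:|T|\le k\}$. We have

$$
u_T(S^c)=\prod_{j\in T}\big(1-\mathbf 1[j\in S]\big)=(-1)^{|T|}u_T(S)+\big(\text{terms }\pm u_U(S)\text{ with }U\subsetneq T\big).
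$$

Hence both components of $u_T$ lie in $\mathcal V_{|T|}$, and every $\mathcal V_k$ is decomposable. When $|T|$ is even, the leading term cancels in $u_T(S)-u_T(S^c)$. For odd $k$, the odd component of every member of $\mathcal V_{k+1}$ therefore lies in $\mathcal V_k$. So the two spaces have the same odd members, and the same odd problem in (4).

In each space the even problem has a solution: the constant $f_{\rm even}(\emptyset)$ is feasible, and least squares with nonnegative weights attains its minimum on a nonempty finite-dimensional affine space. By Theorem 3.2 and Observation 3.1, both sets in the statement equal the set of Shapley vectors of solutions to the common odd problem. ∎

**Proposition 3.4** (Pairing Is Necessary).

*Proof.* Fix $S$ with $0<|S|<d$, and let $\delta_S$ be $1$ at $S$ and $0$ elsewhere. Take $f=\delta_S+\delta_{S^c}$ and $\mathcal V=\{t(\delta_S-\delta_{S^c}):t\in\mathbb R\}$. This space is decomposable, and $\mathcal F(f)=\mathcal V$. The zero function solves the odd problem because $f_{\rm odd}=0$, and it is the only feasible point of the even problem. By (4), $t=0$ minimizes

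$$
\mu(S)(1-t)^2+\mu(S^c)(1+t)^2 .
$$

The derivative at $t=0$ is $2(\mu(S^c)-\mu(S))$, which must vanish. ∎

**Theorem 3.5** (Regression in Any Basis).

*Proof.* The function $a_i$ is linear and vanishes at $\emptyset$ and $[d]$, so $\hat f+ta_i\in\mathcal F(f)$ for all real $t$. The residual $r=f-\hat f$ also vanishes at $\emptyset$ and $[d]$. Optimality of $\hat f$ and (3) give

$$
0=\frac{\mathrm d}{\mathrm dt}L_\kappa(r-ta_i)\Big|_{t=0}
=-2\sum_{S\subseteq[d]}\kappa(S)\,a_i(S)\,r(S)=-2\,\phi_i(r).
$$

Hence $\phi_i(f)=\phi_i(\hat f)$. ∎
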